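# Early Stopping Cannot Replace Regularization in Kernel Minimum Error Entropy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel gradient descent for the minimum error entropy criterion comes in two versions: one carries a ridge penalty, and the other is stopped early. Both are known to be consistent when the bandwidth grows with the sample size $m$, which makes them perturbations of least squares. We show that at a fixed bandwidth they are not interchangeable. Take the first order Sobolev kernel on an interval, any bandwidth, and any integrable noise independent of the input. For smooth targets, the penalized risk has exactly one local minimizer with high probability. Gradient descent reaches it from almost every starting point, and its error is $O(m^{-4/5})$. In contrast, for every $\gamma<2$ there is a fixed model in the same class for which no unpenalized iterate up to time $m^\gamma$ explains more than one percent of the variance of the target. For equally spaced inputs, we obtain a polynomial separation that holds for all stopping times.

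## 1 Introduction

Information theoretic learning fits models by optimizing entropies and divergences in place of second moments [20]. Its best known regression method is minimum error entropy (MEE). It seeks the predictor whose residuals are most concentrated, as measured by a Parzen estimate of Rényi's quadratic entropy with bandwidth $h$. The method is intended for skewed, heavy tailed or multimodal noise, and the price is a non-convex empirical risk.

Hu, Wu and Zhou [12] analyzed two gradient descent algorithms for MEE in a reproducing kernel Hilbert space. The first has a ridge penalty and may be run indefinitely. The second has no penalty and must be stopped early. Their rate for the second is slower, and they read this as the cost of dispensing with the regularization parameter. Under further assumptions, optimal rates without a penalty were obtained in [11]. In both papers $h$ grows like a power of $m$, so the non-convex part of the loss is a remainder term.

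This paper asks whether the penalty does something that early stopping cannot do when $h$ is fixed. Experience with convex losses suggests that it does not. We show that the difference can be as large as that between an optimal rate and inconsistency.

The following picture guides the proofs. Suppose that the noise has two modes a distance $d$ apart. A predictor may be correct on the left half of the input space and off by $d$ on the right half, so that one residual mode from each half lines up. The two halves meet at an interface. Without a penalty, an interface can travel only a distance proportional to the decrease of the risk, and it can be pinned. With a penalty, every stationary configuration containing an interface is a strict saddle point, whatever the shape of the noise.

Section 2 states the results and relates them to earlier work. Section 3 treats the regularized algorithm, and Section 4 treats the unregularized one.

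## 2 Algorithms and main results

### 2.1 The two algorithms at a fixed bandwidth

Let $\mathcal X=[0,1]$ and $K(x,x')=\min(x,x')$. Then $\mathcal H_K=\{f\in H^1[0,1]:f(0)=0\}$ and $\|f\|_K=\|f'\|_2$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from the model $Y=f^*(X)+\epsilon$. We assume the following.

- **(A1)** $X$ has a strictly positive density $p\in C^2[0,1]$.
- **(A2)** $\epsilon$ is independent of $X$, integrable and centered.
- **(A3)** $f^*\in H^2[0,1]$, $\|(f^*)''\|_2\le B$, and $(f^*)'(0)=(f^*)'(1)=0$.

Condition (A3) is the usual source condition of order one for this kernel, modulo constants. The noise need not be symmetric or unimodal, and it need not have a density or a variance.

We use the Gaussian window. Put $k(t)=h^2e^{-t^2/2h^2}$ and $\xi_{ij}=(y_i-f(x_i))-(y_j-f(x_j))$. The empirical MEE risk and its gradient are

$$\mathcal R_{\mathbf z}(f)=-\frac1{m^2}\sum_{i,j}k(\xi_{ij}),\qquad \nabla\mathcal R_{\mathbf z}(f)=\frac1{m^2}\sum_{i,j}k'(\xi_{ij})(K_{x_i}-K_{x_j}).\tag{1}$$

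The gradient is $1$-Lipschitz, because $|k''|\le1$ and $\|K_{x_i}-K_{x_j}\|_K\le1$. Write $\mathcal J(f)=\mathcal R_{\mathbf z}(f)+\frac\lambda2\|f\|_K^2$. The two iterations of [12] are

$$f_{t+1}=f_t-\eta_t\big(\nabla\mathcal R_{\mathbf z}(f_t)+\lambda f_t\big)\tag{2}$$

and

$$\tilde f_{t+1}=\tilde f_t-\eta_t\nabla\mathcal R_{\mathbf z}(\tilde f_t).\tag{3}$$

Since $\mathcal R_{\mathbf z}$ ignores additive constants, the error of $f$ is measured by $\mathbf{var}[f-f^*]$, the variance of $f(X)-f^*(X)$.

Call $f\in\mathcal H_K$ *nearly stable* if

$$\|\nabla\mathcal J(f)\|_K\le\lambda^{3/2}\qquad\text{and}\qquad\nabla^2\mathcal J(f)\succeq-\lambda^3I.\tag{4}$$

Every local minimizer is nearly stable. Our first theorem describes $\mathcal J$ on the whole of $\mathcal H_K$.

**Theorem 1.** *Assume (A1)–(A3) and fix any $h>0$. There are $\lambda_0,C>0$, depending only on $h$, $p$, $B$ and the law of $\epsilon$, with the following property. Let $0<\delta<1$ and $(\log(2/\delta)/m)^{2/5}\le\lambda\le\lambda_0$. Then, with confidence at least $1-\delta$:*

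*(i) every nearly stable $f$ satisfies $\mathbf{var}[f-f^*]\le C\lambda^2$;*

*(ii) $\mathcal J$ has exactly one local minimizer $f_{\mathbf z,\lambda}$, and at every other critical point its Hessian has an eigenvalue below $-\lambda^3$.*

**Corollary 2.** *In Theorem 1 take $\lambda=(\log(2/\delta)/m)^{2/5}\le\lambda_0$, and use a constant step size $0<\eta<1/(1+\lambda)$. With confidence at least $1-\delta$, for Lebesgue almost every $f_1\in\mathrm{span}\{K_{x_i}\}$ the iteration (2) converges to $f_{\mathbf z,\lambda}$, and*

$$\lim_{T\to\infty}\mathbf{var}[f_T-f^*]\le C\Big(\frac{\log(2/\delta)}m\Big)^{4/5}.$$

For Gaussian noise, $m^{-4/5}$ is the minimax rate over the class (A3); see [22]. We now remove the penalty.

**Theorem 3.** *For every $h>0$ and $1<\gamma<2$ there is a model satisfying (A1)–(A3), with uniform $X$, symmetric two-point noise and a nonconstant monotone $f^*\in C^\infty$, for which the following holds. For all large $m$, with confidence at least $1-1/m$, the iteration (3) satisfies*

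$$\mathbf{var}[\tilde f_T-f^*]\ge0.99\,\mathbf{var}[f^*]$$

*simultaneously for all starting points with $\|\tilde f_1\|_K\le1/m$, all step sizes $\eta_t\in(0,1]$, and all $T$ with $\sum_{t<T}\eta_t\le m^\gamma$.*

The model does not depend on $m$. Thus, from the same small random starting point and with the same step size, (2) converges at the rate $m^{-4/5}$, while (3) is inconsistent under every stopping rule in this range, even one that knows $f^*$.

The stopping times prescribed in [12] have $\sum_{t<T}\eta_t=O(m)$. Time $m^2$ is the scale on which least squares gradient descent with this kernel starts to interpolate the noise. For equally spaced inputs the restriction on $T$ can be removed.

**Theorem 4.** *Let $x_i=(i-\frac12)/m$, and take variances with respect to the uniform distribution. Then Theorem 1, Corollary 2 and Theorem 3 remain valid. Moreover, in the model and on the event of Theorem 3,*

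$$\inf_{T\ge1}\mathbf{var}[\tilde f_T-f^*]\ge c\,m^{-2(2-\gamma)},$$

*where $c>0$ is independent of $m$.*

The exponent $2(2-\gamma)$ can be made arbitrarily small.

### 2.2 Relation to the literature and discussion

The analyses of MEE gradient descent in [10–12] require a large bandwidth. Distributed MEE algorithms are also studied in [9]. Recent optimal rates for pointwise robust losses likewise use a scale parameter growing polynomially in $m$ [17].

At a fixed bandwidth, Fan, Hu, Wu and Zhou [7] proved the rate $m^{-1/2}$ for two classes of symmetric noise. For general independent noise with a regular density they proved the rate $m^{-1/6}$, with $h\to0$. They allow general hypothesis classes, and their fixed bandwidth results allow heteroskedastic noise. However, their theorems concern a global minimizer and do not say how to find one. In our setting, Theorem 1 controls every local minimizer with no condition on the shape of the noise.

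For least squares, early stopping attains the rates of ridge regression [21, 24], and it dominates ridge regression instance by instance in well specified linear models [23]. For convex losses the two regularization paths remain comparable [18]. We know of no earlier kernel regression method for which penalized gradient descent is consistent and early stopping is not.

Several ideas in the proofs are borrowed. The Fourier representation of the population risk is from [7]. The norm $\|\cdot\|_\lambda$ below is standard for smoothing splines [6], and the comparison of empirical and population derivatives is in the spirit of [16]. The use of an energy budget to restrain interfaces goes back to Bronsard and Kohn [3], for a different flow.

Testing stability with the derivative of the solution is the classical way to exclude stable patterns in reaction–diffusion equations [4, 5, 15]. That argument is not sufficient here, since stable patterns can exist once the coefficients vary [8]. What excludes them for MEE is a negative nonlocal term in the Hessian, which comes from the pairwise form of the risk.

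Our results are limited to one kernel in one dimension, and we make no claim for smoother kernels or higher dimensions. Corollary 2 uses a generic starting point, which may be arbitrarily small, whereas [12] starts exactly at zero. For random inputs we do not know what (3) does after time $m^\gamma$.

## 3 Global convergence of gradient descent with regularization

In this section $C$ and $c$ depend only on $h,p,B$ and the law of $\epsilon$. We take $\lambda\le1$ and write $u=f-f^*$ and $d\rho=p\,dx$. The functional $\mathcal J=\mathcal R_{\mathbf z}+\frac\lambda2\|f'\|_2^2$ extends to $H^1$ and ignores constants, so test functions need not vanish at $0$. First and second derivatives in the direction $v$ are denoted by $\mathcal J'(f)[v]$ and $\mathcal J''(f)[v]$.

We have $k(t)=\int e^{i\omega t}d\Gamma(\omega)$, where $\Gamma$ is $h^2$ times the law $N(0,h^{-2})$. With $\epsilon'$ an independent copy of $\epsilon$, define

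$$\phi(t)=\mathbf E\,k(\epsilon-\epsilon'-t)=\int e^{i\omega t}d\Lambda(\omega),\qquad d\Lambda=|\mathbf Ee^{i\omega\epsilon}|^2d\Gamma .$$

This function is even, and all its derivatives are bounded.

**Lemma 5.** *We have $\phi''(0)<0$, and $t\phi'(t)\to0$ as $|t|\to\infty$. If $\phi(t_n)\to\phi(0)$, then $t_n\to0$.*

*Proof.* The density of $\Lambda$ is positive near $0$. Hence $\phi''(0)<0$ and $\phi(t)<\phi(0)$ for $t\ne0$. Since $\phi$ vanishes at infinity, the last claim follows. With $Z=\epsilon-\epsilon'$,

$$|t\phi'(t)|\le\mathbf E|(t-Z)k'(t-Z)|+\mathbf E|Zk'(t-Z)|,$$

and both terms tend to zero by dominated convergence. □

The population risk and the potential generated by $u$ are

$$\mathcal R(f)=-\iint\phi(u(x)-u(y))\,d\rho\,d\rho,\qquad W(t)=-2\int\phi(t-u(y))\,d\rho(y).$$

The function $W$ and its derivatives are bounded uniformly in $u$. Differentiation gives

$$\mathcal R'(f)[v]=-\iint\phi'(u(x)-u(y))(v(x)-v(y))\,d\rho\,d\rho=\int W'(u)v\,d\rho,\tag{5}$$

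$$\begin{aligned}\mathcal R''(f)[v]&=-\iint\phi''(u(x)-u(y))(v(x)-v(y))^2\,d\rho\,d\rho\\&=\int W''(u)v^2d\rho-2\int\omega^2\Big|\int e^{i\omega u}v\,d\rho\Big|^2d\Lambda(\omega).\end{aligned}\tag{6}$$

To compare $\mathcal R_{\mathbf z}$ with $\mathcal R$, put

$$\|g\|_\lambda^2=\|g\|_2^2+\lambda\|g'\|_2^2,\qquad N_u(g)=\|g\|_\lambda+\sqrt\lambda\,\|u'g\|_2,$$

$$\hat A_\omega(g)=\frac1m\sum_je^{i\omega(\epsilon_j-u(x_j))}g(x_j),\qquad A_\omega(g)=\mathbf Ee^{i\omega\epsilon}\int e^{-i\omega u}g\,d\rho .$$

The inequality $\|g\|_\infty^2\le\|g\|_2^2+2\|g\|_2\|g'\|_2$ gives

$$\|g\|_\infty\le2\lambda^{-1/4}\|g\|_\lambda.\tag{7}$$

**Lemma 6.** *Let $\sigma=\lambda^{-1/4}\sqrt{\log(2/\delta)/m}$. With confidence at least $1-\delta$, for all $f,g,v\in H^1$,*

$$\int(1+\omega^2)|\hat A_\omega(g)-A_\omega(g)|^2d\Gamma\le C\sigma^2N_u(g)^2,\tag{8}$$

$$|(\mathcal R_{\mathbf z}-\mathcal R)(f)|\le C\sigma N_u(1),\tag{9}$$

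$$|(\mathcal R_{\mathbf z}-\mathcal R)'(f)[v]|\le C\sigma\big(N_u(v)+\|v\|_2N_u(1)\big),\tag{10}$$

$$|(\mathcal R_{\mathbf z}-\mathcal R)''(f)[v]|\le C\sigma\big(N_u(v^2)+\|v\|_2^2N_u(1)+\|v\|_2N_u(v)+\sigma N_u(v)^2\big).\tag{11}$$

*Proof.* We use Hoeffding's inequality in Hilbert spaces [19]: the mean of $m$ independent centered vectors of norm at most $M$ has norm at most $M\sqrt{2\log(2/\delta)/m}$, with confidence $1-\delta$.

Let $H^*$ be the dual of the complex space $(H^1,\|\cdot\|_\lambda)$. By (7), the maps $\omega\mapsto e^{i\omega\epsilon_j}\delta_{x_j}$ have norm at most $C\lambda^{-1/4}$ in $L^2((1+\omega^2)^2\Gamma;H^*)$. Their mean is therefore within $C\sigma$ of its expectation, on an event that does not involve $f$. Apply the difference to $e^{-i\omega u}g$, whose norm is at most $(1+|\omega|)N_u(g)$. This gives (8).

Next, $\mathcal R(f)=-\int|A_\omega(1)|^2d\Gamma$, so

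$$\mathcal R'(f)[v]=2\int\mathrm{Re}\big(i\omega A_\omega(v)\overline{A_\omega(1)}\big)d\Gamma,$$

$$\mathcal R''(f)[v]=2\int\omega^2\Big(\mathrm{Re}\big(A_\omega(v^2)\overline{A_\omega(1)}\big)-|A_\omega(v)|^2\Big)d\Gamma .$$

The same formulas hold for $\mathcal R_{\mathbf z}$ with $\hat A_\omega$. Subtract them, and use $|\hat A_\omega(1)|\le1$, $|A_\omega(g)|\le C\|g\|_1$, (8) and the Cauchy–Schwarz inequality. This gives (9)–(11). □

For the rest of this section we work on this event. The hypothesis of Theorem 1 gives $\sigma\le\lambda$. We first show that a nearly stable point almost solves a Neumann problem.

**Lemma 7.** *If $f$ is nearly stable, then $u=U+r$ with $U\in H^3$ and*

$$\lambda U''=pW'(u)-r,\qquad U'(0)=U'(1)=0,\qquad\|r\|_\lambda\le C\lambda.\tag{12}$$

*Moreover, $\sqrt\lambda\|U'\|_\infty+\lambda\|U''\|_\infty\le C$, and $N_u(g)\le C\|g\|_\lambda$ for all $g\in H^1$.*

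*Proof.* Let $M\geq1$ be the least constant such that $N_u(g)\le M\|g\|_\lambda$ for all $g$. We have $\lambda f=\nabla\mathcal J(f)-\nabla\mathcal R_{\mathbf z}(f)$, and by (1) the derivative of $\nabla\mathcal R_{\mathbf z}(f)$ is bounded by $\|k'\|_\infty$. So $u'$ is the sum of a function bounded by $C/\lambda$ and a function of $L^2$ norm at most $\sqrt\lambda$. By (7), $M\le C\lambda^{-1/2}$.

By (5) and (A3),

$$\lambda\int u'v'+\int W'(u)v\,d\rho=\mathcal J'(f)[v]-(\mathcal R_{\mathbf z}-\mathcal R)'(f)[v]+\lambda\int(f^*)''v .$$

By (4) and (10), the right side is at most $C\lambda M\|v\|_\lambda$ in absolute value. By the Riesz theorem it equals $\int(rv+\lambda r'v')$ for some $r\in H^1$ with $\|r\|_\lambda\le C\lambda M$. Then $U=u-r$ solves the boundary value problem in (12), and hence $U\in H^3$.

So far we know that $\|r\|_2\le C\sqrt\lambda$ and $\|r'\|_2\le C$. The equation gives

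$$\Big(\frac\lambda2U'^2-pW(u)\Big)'=-rU'-p'W(u)-pW'(u)r' .$$

Integrating from $0$ yields $\lambda\|U'\|_\infty^2\le C+C\sqrt\lambda\|U'\|_\infty$, so $\sqrt\lambda\|U'\|_\infty\le C$. Consequently

$$\sqrt\lambda\|u'g\|_2\le C\|g\|_2+C\sqrt\lambda\|g\|_\infty\le C\|g\|_\lambda .$$

Thus $M\le C$ and $\|r\|_\lambda\le C\lambda$. The bound on $U''$ follows from the equation. □

In particular,

$$\|r\|_\infty+\|r'\|_2\le C\sqrt\lambda.\tag{13}$$

For $a<b$ define $P(a,b)=\sqrt\lambda\,\|U'\|_{L^2[a,b]}$, and note that $P(a,b)\le C$. The next lemma uses the nonlocal term in (6).

**Lemma 8.** *If $f$ is nearly stable and $U'(a)=U'(b)=0$, then*

$$\phi(0)-\phi\big(U(b)-U(a)\big)\le C\big(P(a,b)+\sqrt\lambda\big).$$

*Proof.* Write $P=P(a,b)$. Let $q=U'/p$ on $[a,b]$ and $q=0$ elsewhere. Then $q\in H^1$, and Lemma 7 gives

$$\|q\|_\infty\le C\lambda^{-1/2},\qquad\|q'\|_\infty\le C\lambda^{-1},\qquad\|q\|_2\le CP\lambda^{-1/2}.$$

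Hence $N_u(q)\le C\lambda^{-1/2}$ and $N_u(q^2)\le CP/\lambda$. From (4), (6) and (11),

$$2\int\omega^2\Big|\int_a^be^{i\omega u}U'dx\Big|^2d\Lambda\le\lambda\int q'^2+\int W''(u)q^2d\rho+C(P+\lambda).\tag{14}$$

Divide (12) by $p$ and differentiate:

$$W''(u)U'=\lambda(U''/p)'+(r/p)'-W''(u)r' .$$

Multiply by $q$ and integrate by parts over $[a,b]$, where $U''/p=q'+(\log p)'q$. Using (13), we get

$$\lambda\int q'^2+\int W''(u)q^2d\rho=\frac\lambda2\int(\log p)''q^2+\int\big((r/p)'-W''(u)r'\big)q\le CP .$$

On the other hand, $U'=u'-r'$ and (13) give

$$i\omega\int_a^be^{i\omega u}U'dx=e^{i\omega U(b)}-e^{i\omega U(a)}+O(|\omega|\sqrt\lambda).$$

So the left side of (14) is at least $4\big(\phi(0)-\phi(U(b)-U(a))\big)-C\sqrt\lambda$. □

In the rest of this section, $o(1)$ denotes a quantity that tends to zero with $\lambda$, uniformly in the sample and in the nearly stable point.

**Lemma 9.** *If $f$ is nearly stable and $U$ is monotone on $[a,b]$, then $P(a,b)=o(1)$.*

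*Proof.* Put $L=\lambda^{-1/8}$ and

$$G=\big\{t\in\mathbb R:\ \rho\{x:|U(x)-t|\le2L\}\le\lambda^{1/4}\big\}.$$

By Fubini's theorem, the complement of $G$ has length at most $4L\lambda^{-1/4}$. Since $U$ is monotone on $[a,b]$,

$$\lambda\int_a^bU'^2\,\mathbf 1_{U\notin G}\le\lambda\|U'\|_\infty\cdot4L\lambda^{-1/4}\le C\lambda^{1/8}.$$

Now test (12) with $v(x)=\int_{U(0)}^{U(x)}\mathbf 1_G$, which is bounded by $C\lambda^{-1/2}$. By (5),

$$\lambda\int_0^1U'^2\,\mathbf 1_{U\in G}\le C\sqrt\lambda+\iint|\phi'(u(x)-u(y))|\,|v(x)-v(y)|\,d\rho\,d\rho .$$

We split the double integral into two parts.

If $|U(x)-U(y)|>L$ and $\lambda$ is small, then $|v(x)-v(y)|\le|U(x)-U(y)|\le2|u(x)-u(y)|$ by (13). These pairs contribute at most $2\sup_{|t|\ge L/2}|t\phi'(t)|$, which is $o(1)$ by Lemma 5.

Next fix $x$, and suppose that some $y$ has $|U(x)-U(y)|\le L$ and $v(y)\ne v(x)$. Then some $t\in G$ lies within $L$ of $U(x)$, so the set of all such $y$ has $\rho$-measure at most $\lambda^{1/4}$. These pairs contribute at most $CL\lambda^{1/4}=C\lambda^{1/8}$. □

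**Proposition 10.** *Every nearly stable $f$ satisfies $\max u-\min u=o(1)$ and $\sqrt\lambda\|u'\|_2=o(1)$.*

*Proof.* By (13) it suffices to prove both statements for $U$, and we may assume that $U$ is not constant. Let $(a,b)$ be a component of $\{U'\ne0\}$ on which $|U'|$ attains its maximum. By the boundary conditions, $U'(a)=U'(b)=0$. Lemmas 9, 8 and 5 give $|U(b)-U(a)|=o(1)$.

Since $|U''|\le C/\lambda$, we also have $|U(b)-U(a)|\ge c\lambda\|U'\|_\infty^2$. Hence $\sqrt\lambda\|U'\|_\infty=o(1)$, and so $P(0,1)=o(1)$. Now apply Lemmas 8 and 5 again, this time between a minimum point and a maximum point of $U$. □

We can now prove the first main result.

*Proof of Theorem 1.* Choose $t_0>0$ such that $\phi''\le\phi''(0)/2$ on $[-t_0,t_0]$. The set

$$\mathcal C=\{f\in H^1:\ \max u-\min u\le t_0,\ \sqrt\lambda\|u'\|_2\le1\}$$

is convex and contains $f^*$. For $\lambda_0$ small, it contains every nearly stable point by Proposition 10.

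On $\mathcal C$ we have $N_u(g)\le\|g\|_\lambda+\|g\|_\infty$. By (7), the right side of (11) is then at most $C\sqrt\lambda\|v\|_\lambda^2$. The first line of (6) gives $\mathcal R''(f)[v]\ge|\phi''(0)|\,\mathbf{var}[v]$. After decreasing $\lambda_0$, we obtain

$$\mathcal J''(f)[v]\ge c\|v\|_\lambda^2\qquad\text{whenever } f\in\mathcal C\text{ and }\int v\,d\rho=0.\tag{15}$$

Since $\mathcal R'(f^*)=0$, (10) and (A3) give $|\mathcal J'(f^*)[v]|\le C\lambda\|v\|_\lambda$. Let $f$ be nearly stable and put $v=u-\int u\,d\rho$. Integrating (15) along the segment from $f^*$ to $f$ gives

$$c\|v\|_\lambda^2\le\mathcal J'(f)[v]-\mathcal J'(f^*)[v]\le C\lambda\|v\|_\lambda .$$

This proves (i).

The functional $\mathcal J$ is coercive and weakly lower semicontinuous on $\mathcal H_K$, so it has a global minimizer. By (15) it has at most one critical point in $\mathcal C\cap\mathcal H_K$. Hence no other critical point is nearly stable, which proves (ii). □

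*Proof of Corollary 2.* The iterates stay in the finite dimensional space $\mathrm{span}\{K_{x_i}\}$. There $\mathcal J$ is real analytic and coercive, with a $(1+\lambda)$-Lipschitz gradient. We use two known facts about gradient descent with a constant step smaller than the reciprocal of the Lipschitz constant.

- For an analytic function, every bounded trajectory converges to a critical point [1].
- The starting points from which the trajectory converges to a critical point with a negative Hessian eigenvalue form a null set [14].

On the orthogonal complement of the span, the Hessian is $\lambda I$. So Theorem 1(ii) identifies the limit, and Theorem 1(i) bounds its error. □

## 4 Inconsistency of the unregularized algorithm

The main tool is a deterministic estimate. It says that a function resting in a potential well stays there, except on a set whose length is proportional to the dissipated energy.

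Divide $[0,S]$ into steps of length at most $1$, and let $\underline s$ be the left end of the step containing $s$. Let $v(s,x)$ be smooth in $x\in\mathbb R$, continuous in $s$ and affine in $s$ on each step, with $v(0,\cdot)=0$. Primes denote derivatives in $x$, and $\partial_s$ is the right derivative. Let $\tau(s)$ be constant on each step and satisfy

$$\|\partial_sv\|_\infty\le\tau(s),\qquad\|\partial_sv'\|_{L^2[-1,1]}\le\tau(s).\tag{16}$$

For $0<\mu\le1$ and $\frac38\le b\le\frac12$ put

$$\mathcal E(s)=\int_0^s\tau^2,\qquad I(s)=\{x:|x|\le b-\mathcal E(s)/\mu\}.$$

Write $[\cdot]_\alpha$ for the Hölder seminorm. By the Cauchy–Schwarz inequality, on $[-1,1]$,

$$\max\big\{\|v(s)-v(s')\|_\infty,\ [v(s)-v(s')]_{1/2}\big\}\le\sqrt{|s-s'|\,|\mathcal E(s)-\mathcal E(s')|}.\tag{17}$$

**Proposition 11.** *Given $\kappa>0$ and $0<\alpha\le\frac12$, there are $\theta\in(0,\kappa/2]$ and $C_*$, depending only on $\kappa$ and $\alpha$, with the following property. Let $\mathcal E(S)\le\mu/8$, $0\le\varsigma\le S^{-\alpha/2}$ and $0\le\beta'\le1$. Suppose that for all $s<S$ and $x\in I(s)$,*

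$$|v(s,x)|\le1,\qquad\big|\partial_sv''(s,x)-F_s(v(\underline s,x))\big|\le\varsigma,\tag{18}$$

*where $F_s\in C^1(\mathbb R)$, $|F_s'-\kappa|\le\theta$ and $|F_s(0)|\le\beta'$. Then*

$$|v(S,x)|\le C_*\big(\mu^{\alpha/6}+\beta'+\varsigma\log(2+S)\big)\qquad\text{for all }x\in I(S).$$

*Proof.* Constants in this proof depend only on $\kappa$ and $\alpha$.

*Step 1: interior regularity.* We claim that if $s'<S$ and $[y-R,y+R]\subset I(s')$, then

$$|v(s',z)-v(s',z')|\le C(|z-z'|/R)^\alpha\qquad\text{for }z,z'\in[y-R/2,y+R/2].\tag{19}$$

Put $V(s,z)=v(s/R^2,y+Rz)$ for $0\le s\le R^2s'$. Let $\underline V$ be the same rescaling of $v(\underline s,\cdot)$. For $|z|\le1$, (18) becomes

$$\partial_sV''=\kappa V+H+e,\qquad H=\big(F_{s/R^2}(\underline V)-\kappa\underline V\big)+\kappa(\underline V-V),\qquad|e|\le\varsigma .$$

Fix a smooth cutoff $0\le\chi\le1$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $M=\sup_s[\chi V(s)]_\alpha$, which is finite. The first part of $H$ is a $\theta$-Lipschitz function of $\underline V$, and

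$$\chi(z)|\underline V(z)-\underline V(z')|\le|(\chi\underline V)(z)-(\chi\underline V)(z')|+C|z-z'|.$$

The second part of $H$ is bounded in $C^{1/2}$ by (17). Also $|H|\le C$. Hence $[\chi H]_\alpha\le\theta M+C$.

For $j\ge1$ let $\Delta_j$ be the Littlewood–Paley projection onto frequencies $2^{j-1}\le|\xi|\le2^{j+1}$. We use the standard inequalities [2, Chapter 2]

$$\|\Delta_jg\|_\infty\le C2^{-j\alpha}[g]_\alpha,\qquad[g]_\alpha\le C\Big(\|g\|_\infty+\sup_{j\ge1}2^{j\alpha}\|\Delta_jg\|_\infty\Big).$$

We have $(\chi V)''=\chi V''+Q$ with $Q=2(\chi'V)'-\chi''V$. Therefore $\Delta_j(\chi V)=Z_j+Y_j$, where

$$Z_j=\partial_z^{-2}\Delta_j(\chi V''),\qquad Y_j=\partial_z^{-2}\Delta_jQ,\qquad\|Y_j\|_\infty\le C2^{-j}.$$

Moreover, $Z_j(0)=0$ and

$$\partial_sZ_j=\partial_z^{-2}\big(\kappa Z_j+\kappa Y_j+\Delta_j(\chi H)+\Delta_j(\chi e)\big).$$

On functions with frequencies in the $j$-th annulus, the multiplier $\xi^{-2}e^{-\kappa t/\xi^2}$ acts on $L^\infty$ with norm at most $C4^{-j}e^{-ct4^{-j}}$. Indeed, after rescaling $\xi$ by $2^j$ and cutting off smoothly to $\frac14\le|\xi|\le4$, its $C^2$ norm obeys this bound, and hence so does the $L^1$ norm of its kernel. Duhamel's formula gives

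$$\|\Delta_j(\chi V)\|_\infty\le C\big(2^{-j}+2^{-j\alpha}(\theta M+1)+\varsigma\min(1,S4^{-j})\big).$$

Since $\varsigma\min(1,S4^{-j})\le\varsigma S^{\alpha/2}2^{-j\alpha}\le2^{-j\alpha}$, we get $M\le C(\theta M+1)$, with $C$ independent of $\theta$. Fix $\theta$ so that $C\theta\le\frac12$. This proves (19).

*Step 2: approximate equilibrium.* Let $c_s$ be the zero of $F_s$, so that $|c_s|\le2\beta'/\kappa$. We claim that every interval $J\subset I(s)$ contains a point $z$ with

$$|v(s,z)-c_s|\le C\big(|J|^{-3/2}\tau(s)+\varsigma\big).\tag{20}$$

Integrate (18) against a smooth probability density on $J$ whose derivative has $L^2$ norm at most $C|J|^{-3/2}$, and integrate by parts once. This gives a point $z\in J$ with $|F_s(v(\underline s,z))|\le C|J|^{-3/2}\tau(s)+\varsigma$. Now use $F_s'\ge\kappa/2$ and $|v(s,z)-v(\underline s,z)|\le\tau(s)$.

*Step 3: chaining over scales.* If $S\le64$, the conclusion follows from (17). Let $S>64$ and $x\in I(S)$. By symmetry we may assume $x\le0$, so that $[x,x+\frac14]\subset I(S)$.

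Let $r$ be the least number $r\ge S^{-1/2}$ such that

$$\mathcal E(S)-\mathcal E(S-r^{-2})\le\mu r.\tag{21}$$

Then $r\le\frac18$. Put $R_j=2^jr$ and $\mu_j=2^{-j}\mu$ for $0\le j\le n$, where $n$ is chosen so that $\frac1{16}<R_n\le\frac18$. Thus $n\le C\log S$. By (21) there are times

$$s_j\in[S-R_j^{-2},S)\qquad\text{with}\qquad\tau(s_j)^2\le\mu rR_j^2=\mu_jR_j^3.$$

Write $v_j=v(s_j,\cdot)-c_{s_j}$.

We first bound $v_0(x)$. Let $s_*=S-r^{-2}$ and $J=[x,x+\frac12\mu^{1/6}r]$. Either $s_*=0$ and $v(s_*)=0$, or equality holds in (21) and $[x-r,x+r]\subset I(s_*)$. In both cases the oscillation of $v(s_*)$ on $J$ is at most $C\mu^{\alpha/6}$, by (19) in the second case. By (17) and (21), the oscillation of $v(s_0)-v(s_*)$ on $J$ is at most $\sqrt\mu$. Also $|J|^{-3/2}\tau(s_0)\le C\mu^{1/4}$. So (20) gives

$$|v_0(x)|\le C(\mu^{\alpha/6}+\varsigma).$$

Next let $j<n$ and $y=x+R_j$, so that $[y-R_j,y+R_j]\subset I(S)$. Apply (19) and (20) at the times $s_j$ and $s_{j+1}$, with $J=[y,y+\frac12\mu_j^{1/6}R_j]$. This gives

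$$|v_j(y)|+|v_{j+1}(y)|\le C(\mu_j^{\alpha/6}+\varsigma).$$

By (17) and (21), the values of $v_{j+1}-v_j$ at $x$ and at $y$ differ by at most $\sqrt{R_j\cdot R_j^{-2}\mu r}=\sqrt{\mu_j}$. Therefore

$$|v_{j+1}(x)-v_j(x)|\le C(\mu_j^{\alpha/6}+\varsigma).$$

Summing over $j$ gives $|v_n(x)|\le C(\mu^{\alpha/6}+\varsigma\log S)$. Finally, $|c_{s_n}|\le C\beta'$, and $|v(S,x)-v(s_n,x)|\le C\sqrt\mu$ by (17). □

We now construct the model. Multiplying $h$, the responses and the starting point by a common factor multiplies all iterates by that factor. So we take $h=1$ and allow $\|\tilde f_1\|_K=O(1/m)$. Let $X$ be uniform, and let $\epsilon=\pm D/2$ with equal probabilities. Then

$$\phi(t)=\tfrac12k(t)+\tfrac14k(t-D)+\tfrac14k(t+D).$$

**Lemma 12.** *For $D$ large there is $d\ge1$ such that $\phi'(d)=0$, $\phi''<0$ on $[-\frac12,\frac12]\cup[d-\frac12,d+\frac12]$, and*

$$\phi(t)+\phi(t-d)\le\Phi:=\phi(0)+\phi(d)\qquad\text{for all }t.\tag{22}$$

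*Proof.* As $D\to\infty$, we have $\phi\to k/2$ and $\phi(D+\cdot)\to k/4$ in $C^2[-1,1]$. Also $k''<0$ on $(-1,1)$. This gives $d=D+o(1)$ with the first two properties. They imply (22) when $t$ is within $\frac12$ of $0$ or of $d$. For all other $t$, the left side of (22) is at most $\frac34k(\frac12)+o(1)$, whereas $\Phi=\frac34+o(1)$. □

Fix such $D$ and $d$. For a small $\beta>0$, let $f^*$ be smooth and nondecreasing, equal to $0$ on $[0,\frac12-\beta^2]$ and to $d$ on $[\frac12+\beta^2,1]$. Put

$$A_-=[0,\tfrac12-\beta],\qquad A_+=[\tfrac12+\beta,1],\qquad A=A_-\cup A_+.$$

Until the end of the proof of Theorem 3, the constants $C$ and $c$ are absolute. The next lemma shows that changing $f$ arbitrarily on the middle interval, of length $2\beta$, gains only $O(\beta^2)$ in risk.

**Lemma 13.** *Let $\beta\le\frac18$. If $|g|\le\frac14$ on $A$ and $\int_Ag=0$, then*

$$\mathcal R(g)-\mathcal R(0)\ge c\|g\|_{L^2(A)}^2-C\beta^2.$$

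*Proof.* Put $a=\frac12-\beta$ and $u=g-f^*$. We split $-\mathcal R(g)=\iint\phi(u(x)-u(y))\,dx\,dy$ into three parts.

By the strict concavity in Lemma 12, the set $A\times A$ contributes at most

$$2a^2\Phi-c\iint_{A\times A}(g(x)-g(y))^2\,dx\,dy=2a^2\Phi-4ac\|g\|^2_{L^2(A)}.$$

For each $y\notin A$, (22) gives $\int_A\phi(u(x)-u(y))\,dx\le a\Phi+C\|g\|_{L^2(A)}$. So the pairs with exactly one point in $A$ contribute at most $4\beta a\Phi+C\beta\|g\|_{L^2(A)}$. The remaining pairs contribute at most $4\beta^2$.

Now $2a^2+4a\beta\le\frac12$. Also $-\mathcal R(0)\ge\Phi/2-C\beta^2$, because $f^*$ differs from a step function only on a set of length $2\beta^2$. Young's inequality absorbs the term $C\beta\|g\|_{L^2(A)}$. □

*Proof of Theorem 3.* Let $\alpha=(2-\gamma)/10$ and $\kappa=-\phi''(0)-\phi''(d)>0$. Take $\theta$ and $C_*$ from Proposition 11. Choose $0<\delta_0\le10^{-3}$ so that

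$$|\phi''(z)+\phi''(z\pm d)+\kappa|\le\theta/2\qquad\text{for }|z|\le2\delta_0.\tag{23}$$

Then choose $\mu\le1$ with $C_*\mu^{\alpha/6}\le\delta_0/4$. Finally, $\beta\le10^{-3}$ will be taken small in terms of these numbers. This fixes the model. Put

$$\varsigma=m^{-\alpha},\qquad\ell=m^{-(2+\gamma)/4}.$$

The symbol $o(\cdot)$ now refers to $m\to\infty$, uniformly in the starting point and the step sizes.

*The sampling event.* Extend all functions and measures from $[0,1]$ to be even and $2$-periodic. Let $\zeta_\ell$ be a smooth mollifier supported in $[-\ell,\ell]$, and let $\pi_\pm=\frac1m\sum_{i:\,\epsilon_i=\pm D/2}\delta_{x_i}$. With confidence $1-1/(2m)$,

$$\|\pi_\pm*\zeta_\ell-\tfrac12\|_\infty\le C\sqrt{\log m/(m\ell)}=o(\varsigma).\tag{24}$$

This follows from Bernstein's inequality on a grid of mesh $m^{-3}$, since $\pi_\pm*\zeta_\ell$ is $Cm^2$-Lipschitz. In particular, $\pi_\pm(J)\le C|J|$ for every interval $J$ of length at least $\ell$.

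We also use the event of Lemma 6, with $\delta=1/(2m)$ and the auxiliary value $\lambda=m^{-\gamma}$. For these values, $\sigma=o(\varsigma)$.

*The trajectory.* Let $f(s)$ be the linear interpolation of the functions $\tilde f_t-\tilde f_1$, placed at the times $\sum_{j<t}\eta_j$. We consider only $s\le m^\gamma$. Let $g(s)$ be $f(s)$ minus its mean over $A$, and put

$$v(s)=g(s)*\zeta_\ell,\qquad\tau(s)=\sqrt2\,\|\partial_sf\|_K,\qquad b=\tfrac12-2\beta^2 .$$

Then (16) holds. Since $\nabla\mathcal R_{\mathbf z}$ is $1$-Lipschitz and $\eta_t\le1$,

$$\mathcal R_{\mathbf z}(\tilde f_1+f(s))\le\mathcal R_{\mathbf z}(\tilde f_1)-\tfrac14\mathcal E(s).$$

As $-1\le\mathcal R_{\mathbf z}\le0$, we get $\mathcal E\le4$ and $\|f(s)\|_K^2\le2m^\gamma$. Hence $N_u(1)\le C$ for $u=g(s)-f^*$ and large $m$. By (9),

$$\mathcal R(g(s))-\mathcal R(0)+\tfrac14\mathcal E(s)\le o(1).\tag{25}$$

We will show that for all $s\le m^\gamma$,

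$$\mathcal E(s)\le\mu\beta/2\qquad\text{and}\qquad|g(s,\cdot)|\le\delta_0\ \text{ on }I(s)\cup(1+I(s)).\tag{26}$$

Both inequalities are strict at $s=0$. By continuity, it suffices to assume (26) on $[0,S]$ and deduce strict inequalities at $s=S$.

*Improving the first inequality.* By (26), $A\subset I(s)\cup(1+I(s))$. So Lemma 13 and (25) give, for large $m$,

$$\|g(s)\|_{L^2(A)}^2+\mathcal E(s)\le C\beta^2\qquad(s\le S).\tag{27}$$

For $\beta$ small, $C\beta^2<\mu\beta/2$.

*Improving the second inequality.* We verify (18). By (1),

$$\partial_sf=-\frac1m\sum_i\psi_iK_{x_i},\qquad\psi_i=\frac2m\sum_jk'(\xi_{ij}),$$

with the residuals taken at time $\underline s$. Since $\sum_i\psi_i=0$, the function $\partial_sf'$ vanishes near $0$ and near $1$. The reflections therefore create no extra mass, and

$$\partial_sg''=\frac1m\sum_i\psi_i\delta_{x_i}\tag{28}$$

holds on $\mathbb R$, with the right side extended as above.

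Let $L=m^{-\gamma/2}\ge\ell$. By (24) and (28), the total variation of $g'(s)$ on any interval of length $3L$ is at most $Cm^\gamma L=C/L$. By (26), the mean of $g'(s)$ over any subinterval of $I(s)$ of length $L$ is at most $2/L$ in absolute value. So $|g'(s)|\le C/L$ within distance $L$ of $I(s)$. Consequently

$$|g(s,y)-v(s,x)|\le C\ell/L=o(\varsigma)\qquad\text{for }x\in I(s),\ |y-x|\le\ell.\tag{29}$$

Let $u=g(\underline s)-f^*$, let $W$ be the potential generated by $u$, and put

$$\Psi(t)=2\int_0^1\mathbf E\,k'(t-\epsilon+u(y))\,dy=2\int i\omega e^{i\omega t}\,\overline{A_\omega(1)}\,d\Gamma .$$

Replacing $A_\omega$ by $\hat A_\omega$ gives the empirical version of $\Psi$. So (8) and $\|\tilde f_1\|_\infty=O(1/m)$ yield

$$\psi_i=\Psi(\epsilon_i-u(x_i))+o(\varsigma).$$

The function $\Psi$ is bounded and Lipschitz, and $\frac12\Psi(\frac D2-z)+\frac12\Psi(-\frac D2-z)=W'(z)$. Moreover, $f^*=0$ within distance $\ell$ of $I(0)$. Convolve (28) with $\zeta_\ell$, and use (24) and (29). We obtain

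$$\partial_sv''(s,x)=W'(v(\underline s,x))+o(\varsigma),\qquad x\in I(s).$$

By (27),

$$W'(z)=-\phi'(z)-\phi'(z+d)+O(\beta)\qquad\text{in }C^1(\mathbb R).$$

Thus $|W'(0)|\le C\beta$. By (23), for $\beta$ small we also have $|W''-\kappa|\le\theta$ on $[-2\delta_0,2\delta_0]$. This interval contains $v(s,x)$ and $v(\underline s,x)$ for $x\in I(s)$, by (26) and (29). Let $F_s$ equal $W'$ on it, and extend $F_s$ along its tangent lines. Proposition 11 and (29) now give

$$|g(S,x)|\le\delta_0/4+CC_*\beta+o(1)<\delta_0,\qquad x\in I(S),$$

for $\beta$ small and $m$ large.

On $1+I(S)$ the argument is the same. There $f^*=d$, and $W'(z)$ is replaced by $W'(z-d)=-\phi'(z)-\phi'(z-d)+O(\beta)$. This establishes (26).

*Conclusion.* By (26), the values of $\tilde f_T-f^*$ at a point of $A_-$ and at a point of $A_+$ differ by at least $d-3\delta_0$. Hence

$$\mathbf{var}[\tilde f_T-f^*]\ge(\tfrac12-\beta)^2(d-3\delta_0)^2\ge0.99\,d^2/4\ge0.99\,\mathbf{var}[f^*].\qquad\square$$

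*Proof of Theorem 4.* The randomness of the inputs was used only in Lemma 6 and in (24). Both concentration inequalities apply to independent summands that are not identically distributed. The expectations change by a quadrature error, and

$$\Big|\frac1m\sum_ig(x_i)-\int_0^1g\Big|\le\frac{\|g'\|_1}m.$$

This adds $C/(m\sqrt\lambda)\le C\sigma$ to the deviation in Lemma 6, for the values of $\lambda$ that we use. It adds $C/(m\ell)$ in (24). So the earlier results remain valid, and it remains to consider $T$ with $\sum_{t<T}\eta_t>m^\gamma$.

Let $f^\circ\in\mathcal H_K$ be the minimum norm interpolant of the data. It is piecewise linear, and $\|f^\circ\|_K\le Cm$. By (1),

$$\langle\nabla\mathcal R_{\mathbf z}(f),f-f^\circ\rangle_K=\Xi(f):=\frac1{m^2}\sum_{i,j}\xi_{ij}^2e^{-\xi_{ij}^2/2},\qquad\|\nabla\mathcal R_{\mathbf z}(f)\|_K^2\le\Xi(f).$$

Therefore, for every $t$,

$$\|\tilde f_{t+1}-f^\circ\|_K^2\le\|\tilde f_t-f^\circ\|_K^2-\eta_t\,\Xi(\tilde f_t).$$

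By (24), a fixed fraction of all pairs $(i,j)$ have both inputs in $A_-$ and opposite noise signs. By (26), these pairs satisfy $\big||\xi_{ij}|-D\big|\le\frac12$ up to time $m^\gamma$. So $\Xi(\tilde f_t)\ge c$ up to that time, and

$$\|\tilde f_T-f^\circ\|_K^2\le\|\tilde f_1-f^\circ\|_K^2-cm^\gamma .$$

Since $\|\tilde f_1-f^\circ\|_K\le Cm$, the triangle inequality gives $\|\tilde f_T-\tilde f_1\|_K\ge cm^{\gamma-1}$.

Let $f^\sharp$ interpolate $f^*$ linearly between the $x_i$ and be constant outside $[x_1,x_m]$. Put $w=\tilde f_T-\tilde f_1-f^\sharp$. Since $\|f^\sharp\|_K=O(1)$ and $\gamma>1$, we have $\|w'\|_2\ge cm^{\gamma-1}$ for large $m$. The function $w$ is affine between consecutive inputs and constant outside $[x_1,x_m]$. Summing its variances over the cells gives

$$\mathbf{var}[w]\ge\frac{\|w'\|_2^2}{12m^2}\ge c\,m^{-2(2-\gamma)}.$$

Finally, $\|\tilde f_T-f^*-w\|_\infty=O(1/m)=o(m^{\gamma-2})$, which completes the proof. □
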